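# Worst-Case Prediction Error of Misspecified Gaussian Process Models: A Dimension-Free Bound and Its Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of a Gaussian process model can understate its error when the covariance function is wrong. Beckers, Umlauft and Hirche bounded the mean square prediction error over a set of candidate covariance functions, but their bounds can exceed the worst error in that set by an arbitrarily large factor. We derive bounds with a guaranteed factor for a class that contains all covariance functions they list. For $m$ training points and a box of hyperparameters, one evaluation determines the worst-case error within a factor $m+1$, whatever the input dimension, the noise level and the size of the box. No polynomial-time method attains the factor $m^{1-\gamma}$ for any $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For a fixed number of lengthscales, a closed form bound attains the factor $1+\varepsilon$ with polynomially many evaluations, also on non-convex hyperparameter sets.

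## I. Introduction

A controller that relies on a learned model has to allow for the error of that model. Gaussian process (GP) regression is attractive for this purpose, since its posterior variance equals the mean square prediction error (MSPE) when the prior is correct [2]. In practice the prior is only partly known, and the variance has to be replaced by a bound that holds for every plausible covariance function. Any slack in this bound makes the controller more conservative.

A lower bound on the MSPE with learned hyperparameters is given in [3]. Beckers, Umlauft and Hirche [1] obtained upper bounds over finitely many covariance functions with convex hyperparameter sets. They expand the MSPE into covariance terms and bound each term separately, which discards the cancellation that makes a prediction accurate. The bound of their Theorem 1 is never smaller than the prior variance. The closed form in their Theorem 2 can have the wrong order of magnitude, see Section IV.

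Later work gives convergence rates under misspecified smoothness [4], [5], bounds that involve a known distance between two kernels [6], and cross-validation estimates of the MSPE [7]. Closest to our result is the work of Capone, Lederer and Hirche [8]. They bound the posterior variances over a box of lengthscales by the variance at the shortest lengthscales, multiplied by the product of the lengthscale ratios. This factor comes from a comparison of spectral densities, as in [10], [11]. It grows exponentially with the input dimension, and it is infinite if one lengthscale has no upper bound. Yin and Smith [9] extend the approach to kernels for linear system identification, and use numerical optimization for general kernels. To our knowledge, it has not been determined how closely a tractable bound can approach the worst-case MSPE.

This paper answers that question with three results.

1. On boxes, the exponential factor can be replaced by $m+1$, where $m$ is the number of training points (Theorem 1).
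2. For a fixed number of lengthscales, the factor $1+\varepsilon$ is attainable in closed form (Theorem 2).
3. For an unrestricted number of lengthscales, the exponent of $m$ in Theorem 1 is optimal among all polynomial-time bounds, and no polynomial factor is possible on general convex sets (Theorem 3). These two statements rest on standard complexity assumptions.

The key step is to apply Vybíral's variant of the Schur product theorem [12] to the entrywise quotient of two Gram matrices.

**Notation:** The relation $a\preccurlyeq b$ between vectors is meant componentwise. For matrices, $A\succeq B$ means that $A-B$ is positive semidefinite, and $A\circ B$ is the entrywise product. The vector of ones is $\mathbf 1$, the $p$-th unit vector is $\mathbf e_p$, and $\mathrm i$ is the imaginary unit.

## II. Preliminaries and Problem Setting

### A. Gaussian Process Models

The data generating model $\mathcal{GP}^1$ consists of zero-mean GPs $f_1,\dots,f_{n_y}$ on $\mathcal X\subseteq\mathbb R^{n_x}$. Each $f_i$ is observed at $x_1,\dots,x_m$ with independent Gaussian noise of variance $\sigma_i^2\ge0$, which gives the vector $Y_{:,i}$. At a test point $x_0$, the estimated model $\mathcal{GP}^2$ predicts

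$$\hat\mu_i=(h^i)^\top Y_{:,i},\qquad h^i=(\hat K^i)^{-1}\hat k^i .$$

Here $\hat K^i$ is its Gram matrix including the noise variance, assumed invertible, and $\hat k^i$ contains its covariances between $x_0$ and the training inputs. As in the MSPE formula of [1], the inputs and the hyperparameters of $\mathcal{GP}^2$ are regarded as fixed. Its covariance functions are arbitrary.

### B. Problem Setting

Candidate covariance functions $k^1,\dots,k^z$ with hyperparameter sets $\Phi^1,\dots,\Phi^z$ are given. Each $f_i$ has covariance $k^j(\varphi,\cdot,\cdot)$ for an unknown $j$ and an unknown $\varphi\in\Phi^j$, which may both depend on $i$. With $w^i=(1,-h^i_1,\dots,-h^i_m)$, indexed from $0$, define

$$R^i_j(\varphi)=\sum_{p,q=0}^m w^i_pw^i_q\,k^j(\varphi,x_p,x_q),\qquad \eta=\sum_{i=1}^{n_y}\sigma_i^2\|h^i\|^2. \tag{1}$$

The error $\Delta_i=f_i(x_0)-\hat\mu_i$ has mean zero and variance $R^i_j(\varphi)+\sigma_i^2\|h^i\|^2$. Hence the smallest bound on $\mathrm E\|\Delta\|^2$ that holds for all candidates is

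$$W=\eta+\sum_{i=1}^{n_y}\max_j\sup_{\varphi\in\Phi^j}R^i_j(\varphi). \tag{2}$$

The suprema are non-convex optimization problems. We call a bound $B$ **$C$-tight** if $W\le B\le CW$. Such a bound is at most $C$ times any other bound that is valid for the same candidates.

**Assumption 1.** Each candidate has hyperparameters $\varphi=(s,\lambda)\in\mathbb R_{\ge0}\times\mathbb R_{>0}^r$ and the form

$$k(\varphi,x,x')=a(s,x,x')\int\exp\Big(-\sum_{g=1}^r u_g\lambda_g\|T_g(x)-T_g(x')\|^2\Big)\,d\rho(u). \tag{3}$$

Here $\rho$ is a probability measure on $\mathbb R^r_{\ge0}$, the maps $T_g\colon\mathcal X\to\mathbb R^{d_g}$ are arbitrary, and $a(s,\cdot,\cdot)=\sum_{l=0}^b s^la_l$ with covariance functions $a_l$. We put $d=\sum_gd_g$. All these objects may depend on $j$.

Usually $a=s$ is the signal variance, $T_g$ selects input coordinates, $d=n_x$, and $\lambda_g=\ell_g^{-2}$ for a lengthscale $\ell_g$.

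**Remark 1.** Assumption 1 takes the place of the positivity and pseudo-concavity required in [1]. It does not cover every pseudo-concave family, but Section III-C shows that it covers all those listed in [1]. It also admits non-stationary covariance functions and covariance functions with negative values.

### C. Application scenarios

**State space models:** Suppose that transitions are measured at prescribed states and that the candidates have few lengthscales. Theorem 2 then certifies the one-step prediction error with a chosen relative slack.

**Models with many inputs:** Automatic relevance determination uses one lengthscale per input. An input that may be irrelevant has no upper bound on its lengthscale. Theorem 1 is suited to this case, since it needs only lower bounds on the lengthscales.

## III. Mean Square Prediction Error

In Lemmas 1, 2, 3 and 5, Assumption 1 holds, and we fix $i,j$ and write $R=R^i_j$. We put $n=m+1$. By the Schur product theorem, $R(s,\lambda)$ is a polynomial in $s$ of degree at most $b$ with nonnegative coefficients. Therefore

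$$R(s,\lambda)\le R(cs,\lambda)\le c^bR(s,\lambda)\qquad\text{for }c\ge1. \tag{4}$$

We begin with the usual spectral representation.

**Lemma 1.** For fixed $s$ there is a bounded function $F\ge0$ on $\mathbb R^d$, independent of $\lambda$, such that $R(s,\lambda)=\mathrm E F(\omega)$ for independent $\omega_g\sim\mathcal N(0,\lambda_gI_{d_g})$. Equivalently, with $\theta_g=1/\lambda_g$,

$$R(s,\lambda)=L(\theta)\prod_g\theta_g^{d_g/2},\qquad L(\theta)=(2\pi)^{-d/2}\int F(\omega)\,e^{-\frac12\sum_g\theta_g\|\omega_g\|^2}d\omega. \tag{5}$$

*Proof.* Write the matrix $A=[a(s,x_p,x_q)]_{p,q=0}^m$ as $\sum_lv_lv_l^\top$ and set

$$F(\omega)=\int\sum_l\Big|\sum_{p=0}^m w_pv_{lp}\exp\Big(\mathrm i\sum_g\sqrt{2u_g}\,\omega_g^\top T_g(x_p)\Big)\Big|^2d\rho(u). \tag{6}$$

Expanding the square and using the Gaussian characteristic function gives (1). ∎

The next lemma removes the dependence on the dimension.

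**Lemma 2.** If $\lambda\preccurlyeq\lambda'$, then $R(s,\lambda)\le(m+1)R(s,\lambda')$.

*Proof.* Vybíral [12, Corollary 2] showed that every real positive semidefinite $n\times n$ matrix $M$ with unit diagonal satisfies

$$n\,M\circ M\succeq\mathbf 1\mathbf 1^\top. \tag{7}$$

For completeness, write $M_{pq}=y_p^\top y_q$ with unit vectors $y_p\in\mathbb R^n$. For $c\in\mathbb R^n$, put $S=\sum_pc_py_py_p^\top$. Then $(\mathbf 1^\top c)^2=(\operatorname{Tr}S)^2\le n\operatorname{Tr}(S^2)=n\,c^\top(M\circ M)c$, which is (7).

Let $G_u(\lambda)$ be the Gram matrix of the integrand in (3) at $x_0,\dots,x_m$. For every nonnegative argument it is positive semidefinite with unit diagonal. With $M=G_u((\lambda'-\lambda)/2)$ we have $G_u(\lambda')=G_u(\lambda)\circ M\circ M$. For $A$ as in the proof of Lemma 1, (7) and the Schur product theorem give

$$nA\circ G_u(\lambda')-A\circ G_u(\lambda)=A\circ G_u(\lambda)\circ\big(nM\circ M-\mathbf 1\mathbf 1^\top\big)\succeq0 .$$

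Integrate over $u$ and evaluate the quadratic form at $w$. ∎

**Assumption 2.** Each $\Phi^j$ contains a componentwise greatest element $\bar\varphi^j=(\bar s^j,\bar\lambda^j)$.

This holds for the boxes of [1, Assumption 2] with positive lengthscales. The greatest element combines the largest signal variance with the *shortest* lengthscales.

**Theorem 1.** Under Assumptions 1 and 2, let

$$B_1=\eta+\sum_{i=1}^{n_y}\max_j\,C_jR^i_j(\bar\varphi^j),\qquad C_j=\min\Big\{m+1,\ \sup_{(s,\lambda)\in\Phi^j}\prod_g\big(\bar\lambda^j_g/\lambda_g\big)^{d_g/2}\Big\}.$$

Then, for all training inputs, test points, noise levels and estimated models,

$$\mathrm E\|\Delta\|^2\le W\le B_1\le\big(\max_jC_j\big)W\le(m+1)\,W. \tag{8}$$

*Proof.* Fix $i,j$ and $(s,\lambda)\in\Phi^j$. By (4), $R(s,\lambda)\le R(\bar s,\lambda)$. Lemma 2 bounds the latter by $(m+1)R(\bar\varphi)$. Since $L$ in (5) is nonincreasing in each argument, it is also at most $\prod_g(\bar\lambda_g/\lambda_g)^{d_g/2}R(\bar\varphi)$. Inserting these estimates into (2) gives $W\le B_1$. Conversely, $\bar\varphi^j\in\Phi^j$ and $C_j\ge1$, so $B_1\le(\max_jC_j)W$. ∎

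The bound needs $O(m^2)$ covariance evaluations per candidate, as does the closed form of [1]. The second entry in $C_j$ is the factor of [8], and the first is new. For 21 lengthscales, each known up to a factor of two, the second entry already exceeds $2\cdot10^6$.

**Corollary 1.** In Theorem 1, let $z=1$ and let $\mathcal{GP}^2$ use $k^1(\bar\varphi^1,\cdot,\cdot)$ and the correct noise variances. Let $\Sigma$ and $\hat\Sigma$ be the posterior covariance matrices of $\mathcal{GP}^1$ and $\mathcal{GP}^2$ at $x_0$. Then

$$\operatorname{Tr}\Sigma\le\mathrm E\|\Delta\|^2\le(m+1)\operatorname{Tr}\hat\Sigma .$$

*Proof.* The true posterior mean minimizes the MSPE, which gives the first inequality. The second follows from (8) and $\operatorname{Tr}\hat\Sigma=\eta+\sum_iR^i_1(\bar\varphi^1)$. ∎

**Remark 2.** The factor in the second inequality is asymptotically sharp, including its constant. Take $k=\exp(-\lambda\|x-x'\|^2)$ on $\mathbb R^m$ without noise, with $x_0=0$, $x_p=\mathbf e_p$ and $c=e^{-\bar\lambda}=m^{-1/3}$. Then $h_p=c/(1+(m-1)c^2)$, and

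$$\hat\Sigma=\frac{1-c^2}{1+(m-1)c^2}\sim m^{-1/3},\qquad \lim_{\lambda\to0}\mathrm E\Delta^2=(1-\mathbf 1^\top h)^2\sim m^{2/3}.$$

The ratio is $(1-o(1))m$.

### A. Closed form solution with prescribed accuracy

With more evaluations, the factor can be brought arbitrarily close to one. On a box, it suffices to control each grid cell by its vertices.

**Lemma 3.** Let $\lambda$ lie in a cell $\prod_g[\lambda_g^-,\lambda_g^+]$ with $\log(\lambda_g^+/\lambda_g^-)\le\delta$ for all $g$. Then

$$R(s,\lambda)\le e^{d\delta^2/16}\max_{\lambda'\text{ vertex}}R(s,\lambda').$$

*Proof.* Choose independent random variables $\Theta_g\in\{1/\lambda_g^+,1/\lambda_g^-\}$ with mean $\theta_g=1/\lambda_g$. Hölder's inequality in (5) gives $L(\theta)\le\prod_{\vartheta}L(\vartheta)^{\Pr(\Theta=\vartheta)}$, where $\vartheta$ runs over the values of $\Theta$. Using (5) on both sides,

$$R(s,\lambda)\le\exp\Big(\sum_g\frac{d_g}{2}\big(\log\mathrm E\Theta_g-\mathrm E\log\Theta_g\big)\Big)\max_{\lambda'\text{ vertex}}R(s,\lambda').$$

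The variable $\log\Theta_g$ lies in an interval of length at most $\delta$. By Hoeffding's lemma, $\log\mathrm E\Theta_g-\mathrm E\log\Theta_g\le\delta^2/8$. ∎

For other hyperparameter sets, the vertices need not be admissible. We then use a moment inequality for exponential sums. Related frequency-independent estimates for the Gaussian weight are given in [15]. We include a direct proof of the form we need.

**Lemma 4.** Let $\omega\sim\mathcal N(0,1)$ and $f(\omega)=\sum_{p=1}^nc_pe^{\mathrm i\xi_p\omega}$ with $c_p\in\mathbb C$ and $\xi_p\in\mathbb R$. Then $\mathrm E[\omega^2|f|^2]\le n^2\,\mathrm E|f|^2$.

*Proof.* We may assume that the $\xi_p$ are distinct. Use the inner product $\langle f,g\rangle=\mathrm E[f\bar g]$. Let $V_p$ be the span of the first $p$ exponentials, and let $\psi_1,\dots,\psi_n$ be the Gram–Schmidt orthonormal basis.

The derivative $D$ has adjoint $D^*=\omega-D$, and $DD^*-D^*D=I$. Thus $A_p=D-\mathrm i\xi_p$ satisfies

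$$A_p+A_p^*=\omega,\qquad\|A_p^*g\|^2=\|A_pg\|^2+\|g\|^2\quad(g\in V_n).$$

Since $A_pV_p\subseteq V_{p-1}$, we have $A_p\psi_p\in V_{p-1}$ and $A_p^*\psi_p\perp V_p$. With $\alpha_p=\|A_p\psi_p\|^2$, it follows that $\|\omega\psi_p\|^2=2\alpha_p+1$.

For $p<q$ put $N_{pq}=\langle D\psi_q,\psi_p\rangle=\langle\psi_q,A_p^*\psi_p\rangle$. Then $\alpha_q=\sum_{p<q}|N_{pq}|^2$, and Bessel's inequality gives $\sum_{q>p}|N_{pq}|^2\le\alpha_p+1$. Consequently, for each $l$,

$$\sum_{q\le l}\alpha_q=\sum_{p<q\le l}|N_{pq}|^2\le\sum_{p<l}(\alpha_p+1),$$

so $\alpha_l\le l-1$. Hence $\sum_l\|\omega\psi_l\|^2\le\sum_l(2l-1)=n^2$. Expanding $f$ in the basis and applying the Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 5.** If $\varphi,\varphi'\in\mathbb R_{>0}^{r+1}$ and $\|\log\varphi-\log\varphi'\|_\infty\le\delta$, then $R(\varphi)\le e^{(b+dn^2/2)\delta}R(\varphi')$.

*Proof.* Differentiating the Gaussian density in Lemma 1 yields

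$$\frac{\partial R}{\partial\log\lambda_g}=\frac12\,\mathrm E\Big[\Big(\frac{\|\omega_g\|^2}{\lambda_g}-d_g\Big)F(\omega)\Big].$$

Apply Lemma 4 to each exponential sum in (6), as a function of one coordinate of $\omega_g/\sqrt{\lambda_g}$ with all other coordinates fixed. This gives $0\le\mathrm E[\|\omega_g\|^2F]/\lambda_g\le d_gn^2R$, and so $|\partial R/\partial\log\lambda_g|\le d_gn^2R/2$. Grönwall's inequality along the segment from $\log\lambda'$ to $\log\lambda$ gives the factor $e^{dn^2\delta/2}$. By (4), changing $s$ costs at most a factor $e^{b\delta}$. ∎

**Theorem 2.** Let Assumption 1 hold, let $\varepsilon>0$ and put $\kappa=\log(1+\varepsilon)$. For each $j$, choose a finite set $\Gamma^j\subseteq\Phi^j$ in one of two ways.

(a) If $\Phi^j$ is a compact box, fix $s=\bar s^j$ and take a product grid in $\lambda$ that contains the end points and has logarithmic spacing at most $4\sqrt{\kappa/d}$. For $r=0$ this is a single point.

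(b) If $\Phi^j$ is any compact subset of $\mathbb R_{>0}^{r+1}$, take a $\delta$-net for the distance $\|\log\varphi-\log\varphi'\|_\infty$, with $\delta=\kappa/(b+dn^2/2)$.

Then

$$B_2=\eta+(1+\varepsilon)\sum_{i=1}^{n_y}\max_j\max_{\varphi\in\Gamma^j}R^i_j(\varphi)$$

satisfies $\mathrm E\|\Delta\|^2\le W\le B_2\le(1+\varepsilon)W$ for all training inputs, test points, noise levels and estimated models.

*Proof.* We have $\sup_{\Phi^j}R^i_j\le e^\kappa\max_{\Gamma^j}R^i_j$, by (4) and Lemma 3 in case (a), and by Lemma 5 in case (b). Hence $W\le B_2$. The inclusion $\Gamma^j\subseteq\Phi^j$ gives $B_2\le(1+\varepsilon)W$. ∎

**Remark 3.** Let $\Lambda$ bound the logarithmic range of each discretized hyperparameter. In case (a),

$$\Big(1+\Big\lceil\tfrac{\Lambda}{4}\sqrt{d/\kappa}\Big\rceil\Big)^r$$

points suffice, independently of $m$. For an isotropic covariance function on $\mathbb R^4$ whose lengthscale is known up to a factor of ten, nine evaluations give a bound within 10% of $W$ for every data set.

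In case (b), divide the logarithmic range into cells of side at most $\delta$ and take one point of $\Phi^j$ from each cell that meets it. This gives at most $(1+\Lambda/\delta)^{r+1}$ points. If the set is convex in the original hyperparameters, as in [1, Theorem 1], each point is found by a convex feasibility problem.

### B. Limits of efficient computation

The cost of Theorem 2 is exponential in $r$, whereas that of Theorem 1 is polynomial. We now show that the larger factor in Theorem 1 is essentially unavoidable. In this subsection $n_y=z=1$, and both models use

$$k(\lambda,x,x')=\exp\Big(-\sum_{g=1}^{n_x}\lambda_g(x_g-x_g')^2\Big),\qquad\lambda_g=\ell_g^{-2}. \tag{9}$$

The hyperparameters of $\mathcal{GP}^2$ are denoted by $\hat\lambda$. All problem data are rational and encoded in binary.

The next lemma realizes prescribed weights as those of a GP mean. It uses the flat limit of the Gaussian kernel, cf. [16].

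**Lemma 6.** Let $f(\omega)=\sum_{p=0}^mc_pe^{\mathrm i\omega^\top\xi_p}$, where $\xi_p\in\mathbb Q^v$ and the $c_p$ are nonzero integers with sum zero. Put $H(\lambda)=\mathrm E|f(\omega)|^2$ for independent $\omega_g\sim\mathcal N(0,2\lambda_g)$. Given a rational $\beta\in(0,1]$, one can compute in polynomial time a rational $\tau\in(0,1/2]$ and points $x_0,\dots,x_m\in\mathbb Q^{v+m}$ with the following property. For $\sigma^2=\tau^4$ and $\hat\lambda=(\tau^4\mathbf 1_v,\mathbf 1_m)$,

$$\big|c_0^2\big(R(\lambda,\mu)+\eta\big)-H(\lambda)\big|\le\beta\qquad\text{for all }\lambda\in\mathbb R^v_{>0},\ \mu\in(0,1]^m,$$

where $(\lambda,\mu)$ is the true hyperparameter vector in (9).

*Proof.* Let $h^*_p=-c_p/c_0$ for $p\ge1$, so that $\mathbf 1^\top h^*=1$. Set $x_0=(\xi_0,\tau h^*)$ and $x_p=(\xi_p,\tau\mathbf e_p)$. In this proof, the constants in $O(\cdot)$ are bounded by a fixed polynomial in $Z=m+\sum_p(|c_p|+\|\xi_p\|_1)$. From $|e^{-t}-1+t|\le t^2/2$ for $t\ge0$ we obtain

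$$\hat K=(1-2\tau^2)\mathbf 1\mathbf 1^\top+2\tau^2I+O(\tau^4),$$

$$\hat k=\big(1-\tau^2-\tau^2\|h^*\|^2\big)\mathbf 1+2\tau^2h^*+O(\tau^4).$$

Hence $h'=h^*+\tau^2(1-\|h^*\|^2)\mathbf 1/m$ satisfies $\hat Kh'=\hat k+O(\tau^4)$. Once $\tau$ is below an inverse polynomial in $Z$, we also have $\hat K\succeq\tau^2I$. Thus $h=\hat K^{-1}\hat k=h^*+O(\tau^2)$, which means $c_0w=c+O(\tau^2)$.

All true covariances lie in $(0,1]$, and the last $m$ coordinates change each of them by $O(\tau^2)$, uniformly in $\lambda$ and $\mu$. Moreover, $\eta=O(\tau^4)$ and $H(\lambda)=\sum_{p,q}c_pc_qk(\lambda,\xi_p,\xi_q)$. The total error is therefore $O(\tau^2)$. Take $\tau=\beta Z^{-C}$ with a sufficiently large absolute integer $C$. This number has polynomial bit length. ∎

**Theorem 3.** Fix $\gamma\in(0,1)$ and consider (9).

(a) Suppose that a polynomial-time algorithm returns an $m^{1-\gamma}$-tight bound for all sufficiently large $m$, whenever the hyperparameter set is a compact box containing $\hat\lambda$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

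(b) Suppose that a polynomial-time algorithm returns an $\exp(m^{1-\gamma})$-tight bound for all sufficiently large $m$, whenever the true lengthscales range over a polytope in $[1,2]^{n_x}$ given by linear inequalities. Then $\mathrm P=\mathrm{NP}$.

*Proof of (a).* We use the gap form of Håstad's theorem on linear equations modulo two [13]. Let $Q$ be the average of a given list of signed products of three of the variables $y_1,\dots,y_v\in\{\pm1\}$. For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $\max Q\ge1-\delta$ (the yes case) from $\max Q\le\delta$ (the no case). Since $Q$ is odd, $|Q|\le\delta$ in the no case. We may assume that $v$ is large.

*Amplifying the gap.* We multiply and sample equations, in the manner of Håstad and Venkatesh [14]. Fix an integer $J$ with $2J-37>(1-\gamma)(2J+6)$, and put

$$\delta=2^{-J},\qquad t=\lceil\log_2v\rceil,\qquad V=2^t,\qquad N=V^{2J}.$$

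Draw $N$ independent products, each of $t$ independent uniform entries of the list. Reduce them by $y_g^2=1$ and let $P$ be their sum. Then $P$ is multilinear of degree at most $3t$, and $\mathrm EP(y)=NQ(y)^t$ on $\{\pm1\}^v$.

By Hoeffding's inequality and a union bound, $|P-NQ^t|\le2\sqrt{Nv}\le2V^{J+1/2}$ on all of $\{\pm1\}^v$, except with probability at most $2^{v+1}e^{-2v}<1/3$. Assume that this bound holds. The maximum $\|P\|$ of $|P|$ on $[-1,1]^v$ is attained at a vertex, so

$$\begin{aligned}\|P\|&\ge V^{2J-1}-2V^{J+1/2}\ge V^{2J-2}&&\text{(yes)},\\ \|P\|&\le V^J+2V^{J+1/2}\le V^{J+1}&&\text{(no)}.\end{aligned} \tag{10}$$

*Encoding $P$ as a prediction error.* Let $Y_g=8\cos\omega_g-5=4e^{\mathrm i\omega_g}+4e^{-\mathrm i\omega_g}-5$ and

$$f(\omega_0,\dots,\omega_v)=(1-e^{\mathrm i\omega_0})P(Y_1,\dots,Y_v).$$

Expand $f$ without collecting terms. The result is a sum of $m+1$ exponentials, where $2N\le m+1\le2\cdot27^tN\le V^{2J+6}$. Its coefficients are nonzero integers with sum $f(0)=0$. Apply Lemma 6 with $\beta=1$, and take the box $[\tau^4,1]^{v+1+m}$, which contains $\hat\lambda$. Here

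$$H(\lambda)=2(1-e^{-\lambda_0})\,\mathrm E\big[P(Y)^2\big].$$

The mean $\mathrm EY_g=8e^{-\lambda_g}-5$ takes every value in $[-1,1]$ as $\lambda_g$ ranges over $[1/4,1]$. By independence and multilinearity, $\mathrm EP(Y)=P(\mathrm EY)$. With $\lambda_0=1$, Jensen's inequality therefore shows that the maximum of $H$ over the box is at least $\|P\|^2$.

Conversely, $|Y_g|\le13$. So the polynomial $\zeta\mapsto P(\zeta Y/13)$ has degree at most $3t$ and is bounded by $\|P\|$ on $[-1,1]$. The extremal growth of the Chebyshev polynomials bounds its modulus at $\zeta=13$ by $26^{3t}\|P\|\le V^{15}\|P\|$. Hence $H\le2V^{30}\|P\|^2$ everywhere.

Together with (10), this yields $c_0^2W\ge V^{4J-4}-1$ in the yes case and $c_0^2W\le2V^{2J+32}+1$ in the no case. The ratio of these thresholds exceeds $V^{2J-37}>m^{1-\gamma}$. An $m^{1-\gamma}$-tight bound thus separates the two cases with probability at least $2/3$. Since $V<2v$ and $J$ is fixed, the construction takes polynomial time.

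*Proof of (b).* We use the standard linear relaxation of a formula with $v$ variables and three literals per clause, where $v$ may again be assumed large. Give the literals the values $y_g$ and $1-y_g$, with $y\in[0,1]^v$, and require that the values in each clause sum to at least one. This polytope contains $\mathbf 1/2$. Set $\ell_g=1+y_g$ and $\ell_{v+g}=2-y_g$. Then

$$S:=\sum_{g=1}^{2v}\lambda_g=\sum_{g=1}^v\phi(y_g),\qquad\phi(y)=(1+y)^{-2}+(2-y)^{-2}.$$

The function $\phi$ is convex, equals $5/4$ at $0$ and $1$, and is less than $1$ on $[1/3,2/3]$. For a satisfiable formula, $\max S=S_0:=5v/4$. For an unsatisfiable formula, every feasible $y$ has a coordinate in $[1/3,2/3]$, since rounding would otherwise satisfy all clauses. In that case $\max S\le S_0(1-1/(5v))$.

Put $m=v^{\lceil2/\gamma\rceil}$, $\zeta=1/(2mv)$ and $f(\omega)=(1-e^{\mathrm i\zeta\sum_g\omega_g})^m$. This is a sum of $m+1$ exponentials with $c_p=(-1)^p\binom mp$, and

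$$H=\mathrm E\big[(2-2\cos U)^m\big],\qquad U\sim\mathcal N(0,2\zeta^2S).$$

From $u^2-u^4/12\le2-2\cos u\le u^2$ and Bernoulli's inequality, we get $u^{2m}(1-mu^2/12)\le(2-2\cos u)^m\le u^{2m}$. Also, $\mathrm EU^{2m+2}=2(2m+1)\zeta^2S\,\mathrm EU^{2m}$. The choice of $\zeta$ then gives $\frac12\mathrm EU^{2m}\le H\le\mathrm EU^{2m}$.

Let $H_0=(2m-1)!!\,(2\zeta^2S_0)^m$, which is a rational number below one with polynomial bit length. Apply Lemma 6 with $\beta=2^{-m}H_0$ and fix the $m$ additional lengthscales at one. For a satisfiable formula, $W\ge H_0/4$. Otherwise, $W\le2H_0e^{-m/(5v)}$. The ratio $e^{m/(5v)}/8$ exceeds $\exp(m^{1-\gamma})$ for large $v$, so the algorithm decides satisfiability. ∎

**Remark 4.** Part (b) shows that Assumption 2 cannot be replaced by convexity, unless $\mathrm P=\mathrm{NP}$. The hard instances have small positive noise. Theorem 3 therefore concerns guarantees that hold uniformly in the noise level, as those of Theorems 1 and 2 do.

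### C. Admissible covariance functions

**Proposition 1.** The polynomial, squared exponential, rational quadratic and Matérn covariance functions of [1, Table I] satisfy Assumption 1 on all of $\mathbb R^{n_x}$. The last two do so for every positive shape parameter, with one common lengthscale or with one lengthscale per input.

*Proof.* **Polynomial:** Take $r=0$ and $a=(x^\top x'+s)^b=\sum_l\binom bl s^l(x^\top x')^{b-l}$.

In the other cases, take $a=s$, let $T_g$ select the coordinates with lengthscale $\ell_g$, and put $\varrho^2=\sum_g\lambda_g\|T_g(x)-T_g(x')\|^2$. It suffices to write the correlation as $\mathrm Ee^{-U\varrho^2}$ with a random variable $U\ge0$, because $\rho$ can then be taken as the law of $U\mathbf 1$. Let $G_\nu$ have the gamma distribution with shape $\nu$ and unit scale.

**Squared exponential:** Take $U=1/2$.

**Rational quadratic:** The choice $U=G_\nu/(2\nu)$ gives $(1+\varrho^2/(2\nu))^{-\nu}$.

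**Matérn:** The integral representation of the modified Bessel function gives $2^{1-\nu}t^\nu\mathfrak K_\nu(t)/\Gamma(\nu)=\mathrm Ee^{-t^2/(4G_\nu)}$. With $t=\sqrt{2\nu}\,\varrho$, take $U=\nu/(2G_\nu)$. ∎

## IV. Example

We compare the bounds in a case that can be evaluated analytically. Let $k=\exp(-\lambda(x-x')^2)$ on $\mathbb R$, with $\lambda\in[1,2]$, $\hat\lambda=2$ and no noise. The test point is $0$ and the training inputs are $\pm t$. Both weights equal

$$h=\frac{e^{-2t^2}}{1+e^{-8t^2}}=\frac12+t^2+O(t^4).$$

With $\omega\sim\mathcal N(0,2\lambda)$, we have uniformly in $\lambda\in[1,2]$

$$R(\lambda)=\mathrm E\big[(1-2h\cos t\omega)^2\big]=(3\lambda^2-4\lambda+4)t^4+O(t^6).$$

The bound of [1, Theorem 1] equals $1+2h^2(1+e^{-4t^2})$. The bound of [1, Theorem 2] subtracts $4he^{-2t^2}$ from this, and so equals $R(2)+2h^2(e^{-4t^2}-e^{-8t^2})$. The table gives the leading terms as $t\to0$.

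| Quantity | Value | Ratio to $W$ |
|---|---|---|
| Worst-case MSPE $W$ | $8t^4$ | $1$ |
| [1, Theorem 1] | $2$ | $1/(4t^4)$ |
| [1, Theorem 2] | $2t^2$ | $1/(4t^2)$ |
| Theorem 1 | $8\sqrt2\,t^4$ | $\sqrt2$ |
| Theorem 2 | $8(1+\varepsilon)t^4$ | $1+\varepsilon$ |

Thus neither bound of [1] is $C$-tight for any finite $C$, even with two training points in one dimension.

## Conclusion

For the standard covariance functions, the worst-case MSPE over a box of hyperparameters is at most $m+1$ times the MSPE at a single corner. This factor is independent of the dimension and of the range of the lengthscales. Its exponent cannot be lowered in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. With a fixed number of lengthscales, polynomially many evaluations determine the worst-case MSPE to any prescribed relative accuracy.

## References

[1] T. Beckers, J. Umlauft and S. Hirche, "Mean square prediction error of misspecified Gaussian process models," *IEEE Conference on Decision and Control*, pp. 1162–1167, 2018.

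[2] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[3] J. Wågberg, D. Zachariah, T. B. Schön and P. Stoica, "Prediction performance after learning in Gaussian process regression," *AISTATS*, 2017.

[4] W. Wang, R. Tuo and C. F. J. Wu, "On prediction properties of kriging: Uniform error bounds and robustness," arXiv:1710.06959.

[5] R. Tuo and W. Wang, "Kriging prediction with isotropic Matérn correlations: Robustness and experimental design," arXiv:1911.05570.

[6] C. Fiedler, C. W. Scherer and S. Trimpe, "Practical and rigorous uncertainty bounds for Gaussian process regression," *AAAI*, pp. 7439–7447, 2021.

[7] R. Rivera, "Robust prediction variance estimation for Gaussian process regression under covariance smoothness misspecification," arXiv:2606.04322.

[8] A. Capone, A. Lederer and S. Hirche, "Gaussian process uniform error bounds with unknown hyperparameters for safety-critical applications," *ICML*, pp. 2609–2624, 2022.

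[9] M. Yin and R. S. Smith, "Error bounds for kernel-based linear system identification with unknown hyperparameters," arXiv:2303.09842.

[10] M. L. Stein, *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, 1999.

[11] A. D. Bull, "Convergence rates of efficient global optimization algorithms," *Journal of Machine Learning Research*, vol. 12, 2011.

[12] J. Vybíral, "A variant of Schur's product theorem and its applications," *Advances in Mathematics*, vol. 368, 2020. arXiv:1909.11726.

[13] J. Håstad, "Some optimal inapproximability results," *Journal of the ACM*, vol. 48, pp. 798–859, 2001.

[14] J. Håstad and S. Venkatesh, "On the advantage over a random assignment," *Random Structures & Algorithms*, vol. 25, 2004.

[15] T. Erdélyi, C. Musco and C. Musco, "Fourier sparse leverage scores and approximate kernel learning," *NeurIPS*, 2020. arXiv:2006.07340.

[16] T. A. Driscoll and B. Fornberg, "Interpolation in the limit of increasingly flat radial basis functions," *Computers & Mathematics with Applications*, vol. 43, 2002.
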